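# The Query Complexity of RKHS Lower-Bound Penalties for Deep Fully-Connected Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bietti, Mialon, Chen and Mairal regularize neural networks with lower bounds on an RKHS norm, which they compute from forward and backward passes. We study how many passes such penalties need, in the worst case over the RKHS, for the fully-connected (dot-product) version of their kernel. Passes are exact, and other computation is not counted. We show that (i) for a nonlinear kernel of large depth $L$, in dimension at least $L$, every valid penalty that uses $e^{cL}$ passes can be exponentially small on a function whose norm and Lipschitz constant are both within 1% of one; (ii) a number of passes independent of the input dimension recovers any function of the RKHS in Lipschitz norm; and (iii) the resulting bounds match up to constants in the exponent for two standard kernels. For small $\epsilon$, computing the gradient penalty to within $\epsilon\|f\|_{\mathcal H}$ in all dimensions takes $\epsilon^{-\Theta(L)}$ passes for the inverse polynomial kernel and $\exp(\Theta(L^2/\epsilon^4))$ passes for the arc-cosine kernel.

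## 1 Introduction

The RKHS norm of a deep kernel controls both the complexity of a model and its stability to perturbations, but it is hard to evaluate. Bietti et al. (2019) approximate it from above with spectral norms, and from below with quantities such as
$$\|\nabla f\|:=\sup_{x\ne0}\|\nabla f(x)\|\le\|f\|_{\mathcal H}.$$
Their lower bounds do not depend on how $f$ is parameterized, since they use only values and input gradients. The price is a maximization over the whole input space, which they replace by a search over a mini-batch, with a few ascent steps for the adversarial penalty.

In this paper, we ask how much any other choice of inputs could improve on this. One might expect the obstacle to be the input dimension, since the problem is a non-convex global maximization. For dot-product kernels, we show that the dimension can be removed entirely, and that the real obstacle is depth. The best accuracy achievable with $m$ passes is governed by the Taylor coefficients of the kernel beyond degree $\Theta(\log m)$. Composing non-expansive layers moves weight to high degrees, where no algorithm with few passes can detect it.

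**Summary of the contributions.**

- We prove a lower bound against all randomized adaptive algorithms that observe exact values and gradients. It applies to every penalty computed from passes, including those with no variational form (Theorem 2).
- We give a non-adaptive algorithm that recovers $f$ in Lipschitz norm from a dimension-free number of passes (Theorem 3). Together, the two results give two-sided bounds for every normalized dot-product kernel and identify the dependence on depth (Corollaries 4 and 5).
- We obtain a penalty that estimates the low-degree part of the RKHS norm itself, when the dimension is large and the low-degree Taylor coefficients are positive (Proposition 6).

**Related work.** The kernels are those of Bietti and Mairal (2019); see also Cho and Saul (2009) and Zhang et al. (2016). Liang and Tran-Bach (2022) relate their Taylor coefficients to branching processes, a viewpoint behind Corollary 5. Virmaux and Scaman (2018) show that computing the Lipschitz constant of a network from its weights is NP-hard. Our lower bound is information-theoretic and allows large additive errors.

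Mathé (1991) and Kunsch (2018) show that randomization can make uniform approximation in Hilbert spaces tractable. They use general linear functionals, and Kunsch's bounds grow with the dimension. Chen et al. (2023) study uniform approximation for dot-product kernels from random samples. Milli et al. (2019) reconstruct two-layer ReLU networks from gradient queries. We use chosen point evaluations and assume only membership in the RKHS. The idea of reducing dimension through the span of gradients comes from work on ridge functions (Fornasier et al., 2012).

The closest lower bound that we know is due to Meyer et al. (2025), who build on Simchowitz et al. (2018). They hide a rank-one tensor in Gaussian noise and prove exponential bounds for Kronecker-structured queries, assuming that the queries are well conditioned. We borrow the planted construction. A conditioning assumption would exclude finite differences at nearby points, and we avoid it by exploiting the symmetry of our tensors. We make no claim about their query model.

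## 2 Regularization with a Budget of Passes

In this section, we describe the function space, the query model, and the measurement used by our algorithms.

### 2.1 Deep kernels and their RKHS

Let $d\ge3$, and let $\kappa(u)=\sum_{j\ge0}b_ju^j$ satisfy $b_j\ge0$ and $\kappa(1)=\kappa'(1)=1$. The space $\mathcal H$ is the RKHS of
$$K(x,x')=\|x\|\|x'\|\,\kappa\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big)$$
on $\mathbb R^d$. Stacking $L$ layers with profile $\kappa_1$ gives $\kappa=\kappa_L=\kappa_1\circ\dots\circ\kappa_1$, which satisfies the same assumptions. This is the kernel of Bietti and Mairal (2019) when a single patch covers the input.

The elements of $\mathcal H$ are the functions
$$f_T(x)=\sum_{j\ge0}\sqrt{b_j}\,\|x\|^{1-j}\langle T_j,x^{\otimes j}\rangle,$$
where $T_j$ is a symmetric tensor of order $j$ and $\|T\|^2:=\sum_j\|T_j\|_F^2<\infty$. The norm is $\|f\|_{\mathcal H}=\min\{\|T\|:f=f_T\}$. Our bounds are expressed through the tail
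$$\rho(k):=\Big(\sum_{j>k}jb_j\Big)^{1/2},$$
which is at most one and decreases to zero. We write
$$U_j(x,v):=\frac{d}{d\alpha}(x+\alpha v)^{\otimes j}\Big|_{\alpha=0}=\sum_{i=1}^jx^{\otimes(i-1)}\otimes v\otimes x^{\otimes(j-i)}.$$

**Lemma 1.** *If $T_j=0$ outside a set $I\subset\{1,2,\dots\}$, then $\|\nabla f_T\|\le(\sum_{j\in I}jb_j)^{1/2}\|T\|$.*

*Proof.* Let $x,v$ be orthonormal and $\alpha^2+\beta^2=1$. The derivative of $\|x\|^{1-j}x^{\otimes j}$ in the direction $\alpha x+\beta v$ is $\alpha x^{\otimes j}+\beta U_j(x,v)$. Its squared norm is $\alpha^2+j\beta^2\le j$, and Cauchy–Schwarz concludes. The same estimate makes the differentiated series converge uniformly, so every $f\in\mathcal H$ is $C^1$ away from the origin. ∎

### 2.2 Lower bounds as query algorithms

A *pass* at $x\neq0$ returns $f(x)$ and $\nabla f(x)$. By homogeneity, we may take $x$ on the unit sphere $\mathbb S$. An algorithm may be randomized, may choose its inputs adaptively, and may perform arbitrary computations between passes.

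We call an algorithm a *valid penalty* if, for each $f\in\mathcal H$, its output is at most $\|f\|_{\mathcal H}$ with probability at least $2/3$. The mini-batch versions of the adversarial and gradient lower bounds of Bietti et al. (2019) are valid penalties. With exact maximization, both equal the Lipschitz constant $\|\nabla f\|$.

Let $e(m)$ be the infimum of the $\epsilon$ with the following property. In every dimension $d\ge3$, some algorithm with $m$ passes estimates $\|\nabla f\|$ to within $\epsilon\|f\|_{\mathcal H}$, with probability at least $2/3$ for each $f\in\mathcal H$. Let $m(\epsilon)$ be the least $m$ with $e(m)\le\epsilon$.

Maximizing over a uniform mini-batch does not give $e(m)\to0$. If $b_j>0$ for some $j\ge2$, take $f(x)=\|x\|^{1-j}\langle w,x\rangle^j$ with $\|w\|=1$. Then $\|\nabla f\|\ge1$ and $\|f\|_{\mathcal H}\le b_j^{-1/2}$, but the largest gradient on $m$ uniform points tends to zero as $d\to\infty$.

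### 2.3 Exploiting random polygons

We use standard facts on spherical harmonics (Atkinson and Han, 2012; Bach, 2017). Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathbb S$, with $P_\ell(1)=1$, and let $N_\ell$ be the dimension of the harmonics of degree $\ell$. A function $h$ on $\mathbb S$ has harmonic components
$$h_\ell(u)=N_\ell\,\mathbb E_x[h(x)P_\ell(\langle x,u\rangle)].$$
Writing $\kappa=\sum_\ell a_\ell P_\ell$, we have $a_\ell\ge0$ and
$$\|f\|_{\mathcal H}^2=\sum_\ell N_\ell\|f_\ell\|_2^2/a_\ell.\tag{1}$$
Here $\|\cdot\|_2$ refers to the uniform probability on $\mathbb S$, and $f_\ell=0$ if $a_\ell=0$. We denote by $f_{\le k}$ the 1-homogeneous extension of $\sum_{\ell\le k}f_\ell$, and set $f_{>k}=f-f_{\le k}$.

Fix $k\ge1$ and draw a uniform orthonormal pair $(x,y)$. The associated *random polygon* has vertices $x_a=x\cos\theta_a+y\sin\theta_a$, where $\theta_a=2\pi a/(2k+1)$ and $0\le a\le2k$. For $0\le\ell\le k$, define
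$$Q_\ell h:=\frac{\sqrt{N_\ell}}{2k+1}\sum_{a=0}^{2k}e^{-\mathrm i\ell\theta_a}h(x_a).\tag{2}$$
In high dimension, low-degree components can be far larger than $f_\ell$ at a typical point. The sum (2) cancels them exactly, which is what removes the dimension from our bounds.

## 3 Guarantees and Limitations

We first state the lower bound, then the algorithm that matches it, and finally the consequences for deep kernels and for the norm itself.

### 3.1 A lower bound for all penalties

The following result is proved in Appendix A.

**Theorem 2 (High degrees cannot be detected).** *There is an absolute constant $k_0$ such that the following holds. Let $k\ge k_0$, $d\ge k$ and $J>k$ be integers, and suppose that $t^2:=\sum_{k<j\le J}jb_j>0$. There are random functions $g,s\in\mathcal H$, which are polynomials of degree at most $J$ on $\mathbb S$, such that:*

1. *$\|s\|_{\mathcal H}\le1$ and $\|\nabla s\|\ge t$;*
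2. *with probability at least $0.99$, $\|g\|_{\mathcal H}\le0.9^k$ and $\|\nabla g\|\le0.9^kt$;*
3. *for every algorithm with at most $2^{\lfloor k/200\rfloor}$ passes, the probabilities of any output event on the inputs $g$ and $g+s$ differ by at most $0.01$.*

Even an exponentially small function $g$ thus hides $s$ from exact measurements. A valid penalty must be small on $g$, and is therefore small on $g+s$ as well.

### 3.2 A matching dimension-free algorithm

The next result is proved in Appendix B.

**Theorem 3 (Recovery in Lipschitz norm).** *Let $d\ge3$, $k\ge1$ and $\zeta\in(0,1)$. From $O((3^k/\zeta)^8)$ passes at the vertices of independent random polygons, one can compute a function $\hat f$ such that, for each $f\in\mathcal H$, with probability at least $4/5$,*
$$\|\nabla(f-\hat f)\|\le(\rho(k)+\zeta)\,\|f\|_{\mathcal H}.$$
*Without gradients, $O(d\,(3^k/\zeta)^4)$ function values suffice. The implied constants are absolute, and the algorithm needs neither $\kappa$ nor $\|f\|_{\mathcal H}$.*

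One further pass, at a maximizer $\hat x$ of $\|\nabla\hat f(x)\|$, gives the penalty $\|\nabla f(\hat x)\|$. It never exceeds $\|f\|_{\mathcal H}$, and on the event above it is within $2(\rho(k)+\zeta)\|f\|_{\mathcal H}$ of the global supremum. Combining the two theorems gives the following bounds, proved in Appendix C.

**Corollary 4 (Optimal error with $m$ passes).** *There is an absolute constant $m_0$ such that, for every $\kappa$ as in Section 2.1 and all $m\ge m_0$,*
$$\tfrac13\,\rho(300\log m)\ \le\ e(m)\ \le\ \rho\big(\tfrac1{20}\log m\big)+m^{-1/20}.$$

### 3.3 The cost of depth

The numbers $jb_j$ form a probability distribution, which shifts to higher degrees as layers are added. This leads to the following statement, also proved in Appendix C.

**Corollary 5 (Dependence on depth).** *Let $\kappa=\kappa_L$.*

*(a) If $\kappa_1$ is not the identity, there are $c,L_0>0$, depending only on $\kappa_1$, with the following property. For $L\ge L_0$ and $d\ge L$, every valid penalty with at most $e^{cL}$ passes returns at most $e^{-cL}$, with probability at least $0.6$, on some $f$ satisfying*
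$$0.99\le\|\nabla f\|\le\|f\|_{\mathcal H}\le1.01.$$

*(b) For the inverse polynomial kernel $\kappa_1(u)=1/(2-u)$, we have $\log m(\epsilon)=\Theta(L\log(1/\epsilon))$.*

*(c) For the arc-cosine kernel $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, we have $\log m(\epsilon)=\Theta(L^2/\epsilon^4)$.*

*Parts (b) and (c) hold for all $L\ge1$ and $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ and the implied constants are absolute.*

In (a), the exact gradient penalty is within about 2% of the RKHS norm. The failure is therefore not a weakness of that inequality. No penalty computed from so few passes can detect the function.

### 3.4 Estimating the norm itself

The gradient penalty can also be loose when computed exactly. For even $d$ and $a_2>0$, the function $f(x)=\sum_i(-1)^ix_i^2/\|x\|$ has $\|\nabla f\|\le2$, whereas (1) gives $\|f\|_{\mathcal H}\ge\sqrt{d-1}$. Polygons close this gap at low degrees. Let $\gamma_\ell$ be the coefficient of $e^{\mathrm i\ell\theta}$ in $P_\ell(\cos\theta)$, and consider the penalty
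$$\Omega_k(f):=\sum_{\ell=0}^k\frac{|Q_\ell f|^2}{\gamma_\ell a_\ell},$$
which costs $2k+1$ function values.

**Proposition 6 (A penalty for the low-degree norm).** *Suppose that $b_0,\dots,b_k>0$, and let $A=\sum_{\ell\le k}2^{\ell+1}(\ell+1)/b_\ell$. Then*
$$0\le\mathbb E\,\Omega_k(f)-\|f_{\le k}\|_{\mathcal H}^2\le\frac{A}{d-1}\|f\|_{\mathcal H}^2.$$
*Let $\zeta\in(0,1)$ and $d\ge1+40A/\zeta^2$, and let $\bar\Omega$ be the average of $\Omega_k(f)$ over $\lceil40\cdot36^k/\zeta^2\rceil$ independent polygons. With probability at least $4/5$,*
$$\big|\bar\Omega^{1/2}-\|f_{\le k}\|_{\mathcal H}\big|\le\zeta\|f\|_{\mathcal H}.$$

The proof is in Appendix D, where we also show that exponential dependence on $k$ is unavoidable in general.

**Scope.** Depth refers to the kernel, and the hard functions are not claimed to arise from training. We do not treat convolutional kernels with several patches or with pooling. The upper bounds count passes only: the reconstruction in Theorem 3 searches an exponentially large net, and the cancellation in (2) needs a numerical precision that grows with $k\log d$.

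---

Appendix A proves the lower bound, and Appendix B analyzes the recovery algorithm. Appendix C derives the two corollaries, and Appendix D treats the norm penalty. Throughout, $\Pi_V$ is the orthogonal projection onto $V$.

## A Details on the Lower Bound

We handle adaptivity with a standard stopping argument.

**Lemma 7.** *Let $\xi$ be a standard Gaussian vector, $\mu$ a fixed vector, and $\delta>0$. An algorithm makes a bounded number of adaptive linear measurements, whose measurement vectors span $V$. Write $\mathbb P_0$ and $\mathbb P_1$ for probabilities on the inputs $\xi$ and $\xi+\mu$. Every output event $\mathcal E$ satisfies*
$$\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-\mathbb P_0(\|\Pi_V\mu\|>\delta)-\delta/2.$$

*Proof.* Condition on the internal randomness. By Gram–Schmidt, we may assume that the measurement vectors $e_1,e_2,\dots$ are orthonormal. Given the past, the $i$th answer has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\langle e_i,\mu\rangle,1)$ under $\mathbb P_1$.

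Abort just before any measurement that would make $\sum_i\langle e_i,\mu\rangle^2$ exceed $\delta^2$. By the chain rule, the two laws of the stopped transcript have Kullback–Leibler divergence at most $\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. Apply this to the event that there is no abort and $\mathcal E$ occurs. An abort happens exactly when the full run has $\|\Pi_V\mu\|>\delta$. ∎

### A.1 Proof of Theorem 2

**Construction.** All tensors are over $\mathbb R^k$, identified with the first $k$ coordinates of $\mathbb R^d$. Let $I=\{j:k<j\le J,\ b_j>0\}$. Draw a uniform orthonormal pair $(w,v)$ in $\mathbb R^k$, and set
$$S_j=\sqrt{b_j}\,U_j(w,v)/t\quad(j\in I),\qquad s=f_S.$$
Since $\|U_j(w,v)\|_F^2=j$, we have $\|S\|=1$ and $\langle\nabla s(w),v\rangle=\sum_{j\in I}jb_j/t=t$. This proves item 1.

The symmetric tensors of order $j>k$ form a space of dimension $D_j=\binom{k+j-1}{j}\le4^j$. For $j\in I$, let $G_j$ be a centered isotropic Gaussian in this space, with variance
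$$\sigma_j^2=0.8^k\,\frac{jb_j}{t^2D_j}$$
per orthonormal coordinate. The $G_j$ are independent of each other and of $(w,v)$. Set $g=f_G$. Then $\mathbb E\|G\|^2=0.8^k$, so $\mathbb P(\|G\|>0.9^k)\le(80/81)^k$. With Lemma 1, this proves item 2 for large $k$.

**What the passes reveal.** Let $r=\lfloor k/200\rfloor$, and consider $m\le2^r$ passes. Let $y_1,\dots,y_m\in\mathbb R^k$ be the projections of the query points. For $j\ge1$, define
$$V_j=\operatorname{span}\{U_j(y_a,e):a\le m,\ e\in\mathbb R^k\}.$$
This space has dimension at most $mk$. It contains each $y_a^{\otimes j}=U_j(y_a,y_a)/j$.

We strengthen the oracle so that, on input $f_T$, each pass returns $\langle T_j,U_j(y_a,e)\rangle$ for all $j\in I$ and all basis vectors $e$. These numbers determine the value and the gradient of $f_T$ at the query point. After dividing block $j$ by $\sigma_j$, we are in the setting of Lemma 7, with $\mu=(S_j/\sigma_j)_{j\in I}$ and $V=\bigoplus_{j\in I}V_j$.

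**Reduction to order $r$.** Fix $j\in I$, and let $q=\lfloor j/r\rfloor$. Split $(y_a+\alpha e)^{\otimes j}$ into $q$ blocks of length $r$ and a remainder, and differentiate at $\alpha=0$. In each resulting term, every full block is $y_a^{\otimes r}$ or $U_r(y_a,e)$. Hence
$$V_j\subset V_r^{\otimes q}\otimes(\mathbb R^k)^{\otimes(j-qr)}.$$
This inclusion holds however ill-conditioned the queries are.

Let $\beta=\|\Pi_{V_r}w^{\otimes r}\|_F\le1$. Each of the $j$ terms of $U_j(w,v)$ is a product of unit vectors, with at least $q-1$ blocks equal to $w^{\otimes r}$. Therefore
$$\|\Pi_{V_j}U_j(w,v)\|_F\le j\,\beta^{q-1}.\tag{3}$$

**The overlap $\beta$ is small.** On input $g$, the space $V_r$ is independent of $(w,v)$. Let $M=\mathbb E[w^{\otimes r}(w^{\otimes r})^\top]$, and let $w'$ be an independent copy of $w$. Then
$$\|M\|_F^2=\mathbb E\langle w,w'\rangle^{2r}=\prod_{i=1}^r\frac{2i-1}{k+2i-2}\le(r/k)^r\le200^{-r},$$
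where the first inequality uses the arithmetic–geometric mean inequality. For large $k$ we have $k\le2^r$, so
$$\mathbb E_w\beta^2=\operatorname{tr}(\Pi_{V_r}M)\le\sqrt{mk}\,\|M\|_F\le2^r\,200^{-r/2}\le7^{-r}.$$
Thus $\beta^2\le6^{-r}$, except with probability $(6/7)^r$.

**Conclusion.** Suppose that $\beta^2\le6^{-r}$. Since $r(q-1)\ge j-2r\ge0.99j$, we have $\beta^{2(q-1)}\le5.8^{-j}$. By (3),
$$\|\Pi_V\mu\|^2=0.8^{-k}\sum_{j\in I}\frac{D_j}{j}\|\Pi_{V_j}U_j(w,v)\|_F^2\le0.8^{-k}\sum_{j>k}j\Big(\frac4{5.8}\Big)^j=:\delta_k^2.$$
The number $\delta_k$ depends only on $k$, and it tends to zero because $4/5.8<0.8$.

Apply Lemma 7 with $\delta=\delta_k$ for each $(w,v)$, both to an event and to its complement, and average over $(w,v)$. The two probabilities in item 3 differ by at most $(6/7)^r+\delta_k/2$. This is below $0.01$ for large $k$. ∎

## B Details on Recovery from Polygons

### B.1 Preliminaries

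Let $\lambda_\ell=\ell(\ell+d-2)$ and $B_\ell=\binom{\ell+d-2}{\ell}$. The sequence $N_\ell=\frac{2\ell+d-2}{\ell+d-2}B_\ell$ is nondecreasing and lies in $[B_\ell,2B_\ell]$. In particular,
$$N_{\ell-1}/N_\ell\le2\ell/(d-1)\qquad(\ell\ge1).\tag{4}$$

Each monomial has an expansion $u^j=\sum_{\ell\le j}c_{j\ell}P_\ell(u)$, with $c_{j\ell}\ge0$ and $\sum_\ell c_{j\ell}=1$. Thus $a_\ell=\sum_jb_jc_{j\ell}$. Since $P_\ell'(1)=\lambda_\ell/(d-1)$, the normalization of $\kappa$ gives $\sum_\ell a_\ell=1$ and $\sum_\ell a_\ell\lambda_\ell=d-1$. If $\|f\|_{\mathcal H}\le1$, then (1) yields
$$\sum_{j\ge\ell}\|f_j\|_2^2\le\frac1{N_\ell},\qquad\sum_{j\ge\ell}\lambda_j\|f_j\|_2^2\le\frac{d-1}{N_\ell}.\tag{5}$$

The kernel $\sum_{j>k}b_ju^j$ has the same Gegenbauer coefficients as $\kappa$ in degrees above $k$. By (1) applied to that kernel, $f_{>k}$ has norm at most $\|f\|_{\mathcal H}$ in its RKHS. Lemma 1 then gives
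$$\|\nabla f_{>k}\|\le\rho(k)\|f\|_{\mathcal H}.\tag{6}$$

For a polygon generated by $(x,y)$ and for $u\in\mathbb S$, let $\psi_\ell(u)=\sqrt{N_\ell}\,(\langle x,u\rangle+\mathrm i\langle y,u\rangle)^\ell$.

**Lemma 8.** *Let $h$ be a continuous scalar or vector function on $\mathbb S$, and let $0\le\ell\le k$. Then*
$$\mathbb E[\psi_\ell(u)\,Q_\ell h]=h_\ell(u),\qquad\mathbb E\|Q_\ell h\|^2\le N_\ell\sum_{j\ge\ell}\|h_j\|_2^2,\qquad\|\psi_\ell(u)\|_{L^4}\le2^{\ell+1}.$$

*Proof.* Write $x_a+\mathrm iy_a=e^{-\mathrm i\theta_a}(x+\mathrm iy)$. The pair $(x_a,y_a)$ has the same law as $(x,y)$, so the first expectation equals
$$N_\ell\,\mathbb E\big[h(x)(\langle x,u\rangle+\mathrm i\langle y,u\rangle)^\ell\big].$$
Laplace's integral formula states that averaging the power over $y$ gives $P_\ell(\langle x,u\rangle)$. This proves the first claim.

A polynomial of degree below $\ell$ has only frequencies of absolute value below $\ell$ on a great circle, so $Q_\ell$ annihilates it. We may therefore replace $h$ by $h-\sum_{j<\ell}h_j$. The second claim then follows from Jensen's inequality, since each vertex is uniform on $\mathbb S$.

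Finally, $\langle x,u\rangle^2+\langle y,u\rangle^2$ has law $\mathrm{Beta}(1,d/2-1)$. Pairing consecutive factors in its moment of order $2\ell$ gives
$$\mathbb E|\psi_\ell(u)|^4=N_\ell^2\prod_{i=1}^{2\ell}\frac{2i}{d+2i-2}\le N_\ell^2\prod_{i=1}^{\ell}\Big(\frac{4i}{d+i-2}\Big)^2=\frac{16^\ell N_\ell^2}{B_\ell^2}\le4\cdot16^\ell.\qquad∎$$

We also use two classical inequalities.

- **Kellogg (1928).** A real homogeneous polynomial $p$ of degree $\ell$ satisfies $\sup\|\nabla p\|\le\ell\sup|p|$, with both suprema over the Euclidean unit ball.
- **von Bahr and Esseen (1965).** Independent centered variables satisfy $\mathbb E|\sum_iX_i|^{4/3}\le2\sum_i\mathbb E|X_i|^{4/3}$.

### B.2 Proof of Theorem 3

The procedure never uses $\|f\|_{\mathcal H}$ and all estimates scale with it, so assume $\|f\|_{\mathcal H}=1$. Set $\eta=\zeta/(20k^2)$. Let $p_\ell$ be the homogeneous harmonic polynomial that equals $f_\ell$ on $\mathbb S$.

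**Step 1: finding a subspace.** Draw $n$ polygons. Let $W$ be the span of their vertices and of the gradients observed there, so that $\dim W\le D:=n(2k+3)$. We claim that for a suitable $n=O(k^4(2^k/\eta)^4)$, with probability at least $0.9$,
$$|p_\ell(u)-p_\ell(\Pi_Wu)|\le\eta\qquad\text{for all }\|u\|\le1\text{ and }\ell\le k.\tag{7}$$

Define the vector field $h=\sum_{j=1}^k\nabla p_j+\nabla f_{>k}$ on $\mathbb S$. The difference $\nabla f(x)-h(x)$ is a multiple of $x$. Hence $h(x_a)\in W$ at every queried vertex.

The coordinates of $\nabla p_j$ are harmonics of degree $j-1$. Those of $\nabla f_{>k}$ are orthogonal on $\mathbb S$ to polynomials of degree below $k$. Indeed, let $p$ be homogeneous of degree below $k$, and let $z$ be standard Gaussian. Integration by parts gives
$$\mathbb E[\partial_if_{>k}(z)\,p(z)]=\mathbb E\big[f_{>k}(z)\,(z_ip(z)-\partial_ip(z))\big]=0,$$
and by homogeneity the left side is a positive multiple of the spherical average. It follows that $h_{\ell-1}=\nabla p_\ell$ for $1\le\ell\le k$.

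Splitting gradients into radial and tangential parts, and using $1\le j^2\le\lambda_j$ and (5), we obtain
$$\sum_{j\ge\ell-1}\|h_j\|_2^2=\sum_{j=\ell}^k(j^2+\lambda_j)\|f_j\|_2^2+\sum_{j>k}(1+\lambda_j)\|f_j\|_2^2\le\frac{2(d-1)}{N_\ell}.$$
By Lemma 8 and (4), the random vector $Z_\ell=Q_{\ell-1}h$ satisfies $\mathbb E\|Z_\ell\|^2\le4k$.

The $n$ polygons give independent copies of $Z_\ell$ whose real and imaginary parts lie in $W$. Let
$$\Delta_\ell=\sup_{v\perp W,\ \|v\|\le1}\mathbb E|\langle v,Z_\ell\rangle|,$$
where the expectation is over a fresh polygon. For a real random vector $X$ with independent copies $X_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\|v\|\le1}\Big(\mathbb E|\langle v,X\rangle|-\frac1n\sum_{i=1}^n|\langle v,X_i\rangle|\Big)\le2\sqrt{\mathbb E\|X\|^2/n}.$$
Apply this to the real and imaginary parts of $Z_\ell$. The empirical term vanishes for $v\perp W$, so $\mathbb E\Delta_\ell\le8\sqrt{k/n}$. By Markov's inequality, $\max_\ell\Delta_\ell\le80k\sqrt{k/n}$ with probability at least $0.9$.

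On this event, let $u$ and $v\perp W$ be unit vectors. Lemma 8, Hölder's inequality and interpolation between $L^1$ and $L^2$ give
$$|\langle v,\nabla p_\ell(u)\rangle|\le\|\langle v,Z_\ell\rangle\|_{L^{4/3}}\|\psi_{\ell-1}(u)\|_{L^4}\le\Delta_\ell^{1/2}(4k)^{1/4}2^k.$$
This is at most $\eta$ when $n=\lceil25600\,k^4(2^k/\eta)^4\rceil$. By homogeneity, the bound extends to all $u$ in the unit ball. Integrating from $\Pi_Wu$ to $u$ proves (7); the case $\ell=0$ is trivial.

**Step 2: estimation on the subspace.** Let $\mathcal N$ be a $1/(2k)$-net of the unit sphere of $W$, of size at most $(5k)^D$. For $u\in\mathcal N$, $\ell\le k$ and a fresh polygon, set
$$Y=\operatorname{Re}\big(\psi_\ell(u)\,Q_\ell f\big).$$
Lemma 8 and (5) give $\mathbb EY=p_\ell(u)$ and $\|Y\|_{L^{4/3}}\le2^{k+1}$.

By the von Bahr–Esseen and Markov inequalities, the mean of $n'=\lceil512(2^{k+2}/\eta)^4\rceil$ copies of $Y$ is within $\eta$ of $p_\ell(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $R$ independent such means fails with probability at most $e^{-R/8}$. Use the same $Rn'$ polygons for all pairs $(u,\ell)$. For a suitable $R=O(D\log(5k))$, all medians are then accurate with probability at least $0.9$.

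Let $\hat p_\ell$ be a homogeneous polynomial of degree $\ell$ on $W$ that minimizes the largest deviation from these medians on $\mathcal N$. Then $|\hat p_\ell-p_\ell|\le2\eta$ on $\mathcal N$. By Kellogg's inequality, the supremum $H$ of $|\hat p_\ell-p_\ell|$ on the unit ball of $W$ satisfies $H\le2\eta+H/2$. Hence $H\le4\eta$, and (7) gives $|\hat p_\ell\circ\Pi_W-p_\ell|\le5\eta$ on the unit ball of $\mathbb R^d$.

**Step 3: the output.** Define
$$\hat f(x)=\sum_{\ell=0}^k\|x\|^{1-\ell}\,\hat p_\ell(\Pi_Wx).$$
Kellogg's inequality gives
$$\|\nabla(\hat f-f_{\le k})\|\le\sum_{\ell=0}^k(\ell+|1-\ell|)\,5\eta\le20k^2\eta=\zeta.$$
Adding (6) proves the error bound.

The number of passes is $(2k+1)(n+Rn')\le\operatorname{poly}(k)(2^k/\zeta)^8=O((3^k/\zeta)^8)$, and all query points can be drawn in advance. Step 2 uses only function values. Skipping Step 1 and taking $W=\mathbb R^d$ and $D=d$ gives the second claim. ∎

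## C Details on the Dependence on Depth

### C.1 Proof of Corollary 4

We first show that
$$e(m)\ge\rho(k)/3\qquad\text{whenever }k\ge k_0\text{ and }m\le2^{\lfloor k/200\rfloor}.\tag{8}$$
Take $J$ and $t$ as in Theorem 2, and suppose that an algorithm achieves error $t/3$ in dimension $k$. On the event of item 2, with probability at least $2/3$ in each case:

- its output on $g$ is at most $\frac43\,0.9^kt<t/2$;
- its output on $g+s$ is at least $(1-0.9^k)t-(1+0.9^k)t/3>t/2$.

This contradicts item 3. Letting $J\to\infty$ proves (8).

The lower bound follows from (8) with $k=200\lceil\log_2m\rceil$, which is at most $300\log m$ for large $m$. For the upper bound, apply Theorem 3 with $k=\lceil\frac1{20}\log m\rceil$ and $\zeta=3^{-k}\le m^{-1/20}$, and return $\|\nabla\hat f\|$. The number of passes is $O(3^{16k})=O(m^{0.88})$, which is at most $m$ for large $m$. ∎

### C.2 Proof of Corollary 5

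**(a)** The profile $\kappa_1$ has a coefficient $b>0$ in some degree $j\ge2$. Each function $u^i-1-i(u-1)$ is nonnegative on $[0,1]$, and it is at least $(1-u)^2$ for $i\ge2$. Hence $\kappa_1(u)-u\ge b(1-u)^2$ on $[0,1]$.

The numbers $q_L=1-\kappa_L(0)$ thus satisfy $q_{L+1}\le q_L-bq_L^2$, which gives $q_L\le1/(bL)$. Since $q_L=\sum_{j\ge1}b_j$, we get $\rho(k)^2\ge1-kq_L$. Take $k=\lfloor bL/200\rfloor$, so that $\rho(k)^2\ge0.995$, and choose $J$ with $t\ge0.995$.

A valid penalty returns at most $0.9^k$ on $g$ with probability at least $2/3-0.01$. By item 3, it does so on $g+s$ with probability at least $2/3-0.02$. Intersecting with the event of item 2 leaves probability above $0.6$. Some realization $f=g+s$ in that event therefore has the required property when $L$ is large.

**(b)** The identity $1/(1-\kappa_1(u))=1+1/(1-u)$ gives $\kappa_L'(u)=(1+L(1-u))^{-2}$. With $\omega=L/(L+1)$, we find $jb_j=j\omega^{j-1}(1-\omega)^2$. For integers $k$, it follows that
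$$\rho(k)^2=\omega^k\Big(1+\frac k{L+1}\Big)\in\big[e^{-k/L},\,2e^{-k/(4L)}\big].\tag{9}$$
For the lower bound, apply (8) with $k=\lfloor L\log(1/\epsilon)\rfloor$, for which $\rho(k)\ge\sqrt\epsilon>3\epsilon$. For the upper bound, apply Theorem 3 with $\zeta=\epsilon/2$ and $k=O(L\log(1/\epsilon))$ such that $\rho(k)\le\epsilon/2$.

**(c)** We show that, for integers $k\ge1$,
$$\rho(k)^2\le\frac L{\sqrt k},\qquad\text{and}\qquad\rho(k)^2\ge\frac L{200\sqrt k}\quad\text{if }k\ge L^2.\tag{10}$$
The claim then follows from (8) and Theorem 3, as in (b), with $k=\Theta(L^2/\epsilon^4)$.

Since $\kappa_1'(\cos\theta)=1-\theta/\pi$, we have $\sqrt z/3\le1-\kappa_1'(1-z)\le\sqrt z/2$ for $z\in[0,1]$. Set $z_0=z$ and $z_{i+1}=1-\kappa_1(1-z_i)$. Convexity gives $z_i(1-\sqrt z/2)\le z_{i+1}\le z_i$. Consider
$$\phi(z):=1-\kappa_L'(1-z)=1-\prod_{i<L}\kappa_1'(1-z_i)=\sum_{j\ge1}jb_j\big(1-(1-z)^{j-1}\big).$$
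The product formula gives $\phi(z)\le L\sqrt z/2$. If $L\sqrt z\le1$, then $z_i\ge z/2$ for $i<L$, so
$$\phi(z)\ge1-\exp\big(-L\sqrt{z/2}\,/3\big)\ge L\sqrt z/5.$$

The series gives $(1-1/e)\rho(k)^2\le\phi(1/k)$, which proves the first part of (10). It also gives
$$\phi(z)\le z\sum_{i=1}^k\rho(i)^2+\rho(k)^2\le2zL\sqrt k+\rho(k)^2.$$
Taking $z=1/(400k)$ proves the second part. ∎

## D Details on the Norm Penalty

### D.1 Proof of Proposition 6

Assume $\|f\|_{\mathcal H}=1$. The leading coefficient of $P_\ell$ is $1/c_{\ell\ell}$, so $\gamma_\ell=2^{-\ell}/c_{\ell\ell}$. Since $c_{\ell\ell}\le1$ and $a_\ell\ge b_\ell c_{\ell\ell}$, we have $\gamma_\ell\ge2^{-\ell}$ and $\gamma_\ell a_\ell\ge2^{-\ell}b_\ell$.

By the Funk–Hecke formula, $\mathbb E[f_i(x_a)f_j(x_{a'})]$ vanishes for $i\ne j$ and equals $\|f_j\|_2^2P_j(\cos(\theta_a-\theta_{a'}))$ for $i=j$. The two terms of
$$Q_\ell f=Q_\ell f_\ell+Q_\ell f_{>\ell}$$
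are therefore orthogonal in $L^2$. Since $2\ell<2k+1$, there is no aliasing in the first term, and $\mathbb E|Q_\ell f_\ell|^2=\gamma_\ell N_\ell\|f_\ell\|_2^2$. By Lemma 8, (4) and (5), the second term satisfies $\mathbb E|Q_\ell f_{>\ell}|^2\le2(\ell+1)/(d-1)$.

Define
$$X=\sum_{\ell\le k}\frac{|Q_\ell f_\ell|^2}{\gamma_\ell a_\ell},\qquad X'=\sum_{\ell\le k}\frac{|Q_\ell f_{>\ell}|^2}{\gamma_\ell a_\ell}.$$
Then $\mathbb E\Omega_k(f)=\mathbb EX+\mathbb EX'$, with $\mathbb EX=\|f_{\le k}\|_{\mathcal H}^2$ and $\mathbb EX'\le A/(d-1)$. This is the first claim.

Gaussian hypercontractivity (Janson, 1997) states that $\|p\|_{L^4}\le3^{\ell/2}\|p\|_{L^2}$ for polynomials of degree $\ell$. For homogeneous polynomials, integrating out the radius gives the same inequality on $\mathbb S$. Minkowski's inequality then yields
$$\|X\|_{L^2}\le\sum_{\ell\le k}\frac{3^\ell N_\ell\|f_\ell\|_2^2}{\gamma_\ell a_\ell}\le6^k\,\mathbb EX.$$

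Let $\bar X$ and $\bar X'$ be the averages over the polygons. By Chebyshev's inequality, $|\bar X-\mathbb EX|\le\frac\zeta2\mathbb EX$ with probability at least $0.9$, which implies $|\bar X^{1/2}-(\mathbb EX)^{1/2}|\le\zeta/2$. By Markov's inequality, $\bar X'\le\zeta^2/4$ with probability at least $0.9$. The triangle inequality $|\bar\Omega^{1/2}-\bar X^{1/2}|\le(\bar X')^{1/2}$ completes the proof. ∎

### D.2 Necessity of the exponential dependence

Take the inverse polynomial kernel of depth $L$, and apply Theorem 2 with $k=L$ and $J=2L$. By (9), $t^2\to2/e-3/e^2>1/4$ as $L\to\infty$.

For large $L$, the functions $g$ and $g+s$ thus have degree at most $2L$ on $\mathbb S$. With probability at least $0.99$, the first has norm at most $0.9^L$ and the second has norm between $1/2$ and $1.01$. By item 3, estimating $\|f_{\le2L}\|_{\mathcal H}$ to within $\|f\|_{\mathcal H}/5$ requires more than $2^{\lfloor L/200\rfloor}$ passes, in every dimension $d\ge L$.
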